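# How far can the asymptotes globalize the explicit spectral moving asymptotes algorithm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit moving asymptotes algorithm of Bachar, Estebenet, and Guessab is known to converge under assumptions on its own iterates. We ask whether a better choice of asymptotes can make it converge from every starting point on all smooth strongly convex functions with a given condition number κ. We allow every deterministic rule that uses the values and gradients at the iterates and the constants of the function class. In one variable such a rule exists. In two or more variables none exists once κ exceeds an absolute constant. We then divide the curvature of the model by a fixed damping factor θ. For rules with one asymptote parameter per iteration, and in dimension d ≥ κ, the critical damping factor has order exactly κ^(−2/5).

**Key words.** method of moving asymptotes, Barzilai–Borwein step, global convergence, geometric convergence, lower bounds

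**AMS subject classifications.** 65K05, 90C25, 90C30, 90C60

## 1. Motivation and main results

Svanberg's method of moving asymptotes [15] replaces an objective function by a sequence of separable convex rational models. Bachar, Estebenet, and Guessab [2] proposed models with explicit minimizers. Their curvature is the spectral parameter of Barzilai and Borwein [3], which had been brought into this setting in [7]. Theorem 3.4 of [2] gives geometric convergence when the starting point is suitable and the Hessian stays close to certain diagonal matrices formed from the iterates. The asymptotes themselves are left largely free. We study how much this freedom can achieve.

Let $\mathcal F_\kappa(\mathbb R^d)$ be the class of 1-strongly convex functions with κ-Lipschitz gradient. For $f$ in this class, let $x_*$ be the minimizer and $f_*=f(x_*)$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, and $s_k=x_{k+1}-x_k$. The spectral parameter is
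$$S_k=\frac{\langle g_k-g_{k-1},s_{k-1}\rangle}{\|s_{k-1}\|^2}\in[1,\kappa].$$
The initial data are $x_0$ and $S_0\in[1,\kappa]$, and the iteration stops if $g_k=0$.

We give the model the curvature $S_k/\theta$, where $\theta>0$ is fixed. The original method has $\theta=1$. The feasible asymptotes [2, (3.15)] are then
$$A_{k,j}=x_{k,j}+2\alpha_{k,j}\,\theta g_{k,j}/S_k,\qquad \alpha_{k,j}>1.$$
Substitution into the explicit solution [2, (3.16)–(3.17)] gives
$$x_{k+1,j}=x_{k,j}-\gamma(\alpha_{k,j})\frac{\theta g_{k,j}}{S_k},\qquad \gamma(\alpha)=2\alpha\Big(\sqrt{\tfrac{\alpha}{\alpha-1}}-1\Big).$$
With $t=\sqrt{1-1/\alpha}$ we have $\gamma=2/(t+t^2)$, so γ maps $(1,\infty)$ bijectively onto itself. Choosing feasible asymptotes therefore means choosing
$$x_{k+1,j}=x_{k,j}-h_{k,j}\,g_{k,j},\qquad h_{k,j}>\theta/S_k. \tag{1.1}$$
For $\theta=1$, the asymptotes can lengthen the Barzilai–Borwein step arbitrarily in each coordinate, but they cannot shorten it.

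**Definition 1.1.** A *θ-rule* chooses the numbers $h_{k,j}$ in (1.1) deterministically from $S_0$ and $(x_i,f_i,g_i)_{i\le k}$. It may depend on κ and $d$. It is *uniform* if $h_{k,j}=h_k$ is independent of $j$. It is *globally convergent* on $\mathcal F_\kappa(\mathbb R^d)$ if $x_k\to x_*$ for every function in the class and all initial data.

Algorithm 3.3 of [2], with any deterministic choice of its parameter α from these data, is a uniform 1-rule. A θ-rule is also a θ′-rule for every $\theta'<\theta$. We prove the following.

1. For $d=1$ and every κ, a globally convergent θ-rule exists if and only if $\theta<2$.
2. For $d\ge2$ and κ above an absolute constant, every 1-rule diverges on some $C^\infty$ function of the class.
3. For every $d$ and κ, a globally and geometrically convergent uniform rule exists with $\theta=\kappa^{-2/5}/2500$.
4. For uniform rules and $d\ge\kappa$, the order $\kappa^{-2/5}$ cannot be improved.

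The closest earlier negative result is due to Burdakov, Dai, and Huang [5]. They give a univariate strongly convex function on which the plain Barzilai–Borwein iteration cycles. Their example concerns one rule, and by item 1 no univariate example can defeat all 1-rules. The plain iteration does converge on strongly convex quadratics, and Yang and Yuan [17] have determined its sharp quadratic and local rates.

Known globalizations shorten the step, by a line search [14], a cap on its length [5], or adaptive safeguards [12, 18]. We know of no earlier lower bound on the shortening that every rule needs. The classical sufficient condition, which keeps all steps below $2/\kappa$, requires θ of order $1/\kappa$.

Section 2 treats one variable. Section 3 proves items 2 and 3, Section 4 constructs the example behind item 4, and Section 5 contains concluding remarks.

## 2. Objective functions of one variable

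We combine secant steps with bisection, in the tradition of Dekker and Brent [4]. Because of (1.1), we always take the longer of the two steps.

**Theorem 2.1.** *Let $d=1$ and $\kappa\ge1$. If $\theta<2$, there are a θ-rule and a number $\rho<1$ such that $|x_k-x_*|\le\kappa^3\rho^k|g_0|$ for all $f\in\mathcal F_\kappa(\mathbb R)$ and all initial data. If $\theta\ge2$, no θ-rule is globally convergent.*

*Proof.* For $\theta\ge2$, take $f(x)=x^2/2$, $x_0=1$, and $S_0=1$. Then $|x_k|$ increases.

For $\theta<2$, fix $\gamma\in(\theta,2)$ and put $q=\gamma^2/4$. Let $I_k$ be the intersection, over $i\le k$, of the segments joining $x_i$ to $x_i-g_i$. It contains $x_*$ and has length $w_k\le|g_k|$. Let $x_{k+1}$ be the midpoint of $I_k$ or the point $x_k-\gamma g_k/S_k$, whichever is farther from $x_k$. This is a θ-rule.

Call a step a *crossing* if $x_{k+1}=x_k-\gamma g_k/S_k$ and $g_kg_{k+1}<0$. After any other step, $x_{k+1}$ lies between the midpoint and $x_*$. In that case
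$$w_{k+1}\le w_k/2,\qquad |g_{k+1}|\le\kappa w_{k+1}.$$
For a crossing, $S_{k+1}=S_k(|g_k|+|g_{k+1}|)/(\gamma|g_k|)$. The arithmetic–geometric mean inequality gives
$$|g_{k+1}|/S_{k+1}^2\le q\,|g_k|/S_k^2 .$$

Suppose that $j=0$ or that step $j-1$ is not a crossing, and that $n\ge0$ crossings follow. Then
$$w_{j+n}\le|g_{j+n}|\le\kappa^3q^nw_j. \tag{2.1}$$
These crossings and one further non-crossing step multiply the length by at most $\frac12\min(1,\kappa^3q^n)\le\rho^{n+1}$, where
$$\rho=\sup_{n\ge0}\big(\tfrac12\min(1,\kappa^3q^n)\big)^{1/(n+1)}\in[q,1).$$
Hence $w_j\le\rho^j|g_0|$ at all such indices $j$, and (2.1) completes the proof. □

## 3. The multivariate setting

### 3.1. Convex interpolation

Our examples are resisting oracles in the sense of Nemirovski and Yudin [11]. We choose the answer at each iterate after the rule has produced it, and afterwards find one function that gives all the answers.

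We call an affine function a *plane* and its gradient its *slope*. Part (a) of the next lemma is the known smooth convex interpolation theorem [1, 16]. Part (b) is a variant with the same proof.

**Lemma 3.1.** *Let $w_i$ be points of a Hilbert space, let $\ell_i$ be planes with slopes $p_i$, and let $M>0$. In each of the following cases there is a convex function ψ with $M$-Lipschitz gradient and the stated property.*

*(a) If $\ell_i(w_i)-\ell_j(w_i)\ge\|p_i-p_j\|^2/(2M)$ for all $i,j$, then $\ell_i$ is tangent to ψ at $w_i$.*

*(b) Let $P$ be the projection onto a nonempty closed convex set $\mathcal C$, and let $\varrho=\inf\{\|p_j\|/M:p_j\ne0\}$. If*
$$\ell_i(Pw_i)-\ell_j(Pw_i)\ge\frac5M\max(\|p_i\|,\|p_j\|)^2\quad\text{whenever }\ell_i\ne\ell_j, \tag{3.1}$$
*then, for $\|w-w_i\|\le\varrho$,*
$$\psi(w)=\ell_i(w)+\tfrac M2\operatorname{dist}(w-p_i/M,\mathcal C)^2. \tag{3.2}$$

*Proof.* In (a), let $\mathcal C$ be the whole space. Put $\phi_j=\ell_j+\|p_j\|^2/(2M)$ and define the Moreau envelope
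$$\psi(w)=\inf_{\pi\in\mathcal C}\Big\{\sup_j\phi_j(\pi)+\tfrac M2\|w-\pi\|^2\Big\}.$$
If the supremum is replaced by $\phi_i$, the infimum is the right side of (3.2), and it is attained at $\pi=P(w-p_i/M)$. This is a lower bound for $\psi(w)$, with equality if $\phi_i(\pi)\ge\phi_j(\pi)$ for all $j$.

In (a), with $w=w_i$, this condition is exactly the hypothesis. In (b), let $\ell_j\ne\ell_i$ and $a=\max(\|p_i\|,\|p_j\|)$. Then $a>0$ by (3.1), and $\|\pi-Pw_i\|\le2a/M$. Hence $\phi_i(\pi)-\phi_j(\pi)\ge(5-4-\frac12)a^2/M>0$. Finally, the Moreau envelope of a proper closed convex function is convex with $M$-Lipschitz gradient. □

We call the left side of (3.1) the *gap* of $w_i$ over $\ell_j$. Our gap estimates will also apply to every finite initial part of each construction. The spectral parameters passed to the rule are therefore always admissible.

### 3.2. Divergence in two variables

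**Theorem 3.2.** *There is an absolute constant $\kappa_0$ with the following property. For $d\ge2$, $\kappa\ge\kappa_0$, and every 1-rule, there is a $C^\infty$ function $f\in\mathcal F_\kappa(\mathbb R^d)$ with $x_*=0$ and $f_*=0$ for which the iterates from $x_0=(1,0,\dots,0)$, $S_0=1$ satisfy $\|x_k\|\to\infty$. Moreover, $\nabla^2f=I$ near every iterate.*

*Proof.* It suffices to take $d=2$, since further coordinates with terms $x_j^2/2$ stay at zero.

We attach a plane $\ell_w$ to each iterate $w$, and the zero plane to the origin. The rule receives $B\ell_w(w)$ and $B\nabla\ell_w$, where $B\ge1$ is an absolute constant fixed at the end. Put $\bar S=S/B$. By (1.1), each component of the step opposes the corresponding component of $\nabla\ell_w/\bar S$ and is at least as large in modulus.

Let $\Lambda=10^7$ and $\delta=200/\Lambda$. At each even-numbered iterate $x$, with $R=\|x\|_\infty$, we maintain $\bar S\le2$. We also maintain the following bounds for the origin and all earlier iterates $w$:
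$$\|w\|\le\delta R,\qquad \ell_w(0)\le0\le\ell_w(w),\qquad\|\nabla\ell_w\|\le2R, \tag{3.3}$$
$$\ell_w(v)\le\tfrac14\|v-x\|^2+\delta R(R+\|v\|)\quad\text{for all }v. \tag{3.4}$$
These conditions hold at $x_0$.

*Two steps of the construction.* After a signed permutation of the coordinates, $x=(R,R_1)$ with $0\le R_1\le R$. Set
$$\ell_x(v)=\frac{R^2}{40}+\langle q,v-x\rangle,\qquad q=\frac R{40}(3,-1).$$
Then $\ell_x(0)\le-R^2/40$. The next iterate is $y=x+s$, where $s=(-a,b)$ with $a\ge3R/80$ and $b\ge R/80$. Put $\sigma=\|s\|$ and $s^\perp=(b,a)$. Then
$$R\le26\sigma,\qquad\|q\|\le2\sigma,\qquad\|x\|,\|y\|\le38\sigma,\qquad\langle s^\perp,x\rangle\ge R^2/80.$$
Set
$$\ell_y(v)=\ell_x(v)+\langle s+\Lambda s^\perp,v-x\rangle-\sigma^2/2 .$$
Since $\|q\|\sigma\le2\|q\|^2+\sigma^2/8$, we have $\ell_y(y)\ge3\sigma^2/8$. For every earlier $w$, (3.3) and (3.4) give
$$\begin{aligned}
\ell_x(x)-\ell_w(x)&\ge(\tfrac1{40}-3\delta)R^2\ge R^2/80,\\
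\ell_w(w)-\ell_x(w)&\ge(\tfrac1{40}-\delta)R^2\ge R^2/80,\\
\ell_y(y)-\ell_x(y)&=\ell_x(x)-\ell_y(x)=\sigma^2/2,\\
\ell_y(y)-\ell_w(y)&\ge(\tfrac18-26\cdot64\,\delta)\sigma^2\ge\sigma^2/12,\\
\ell_w(w)-\ell_y(w)&\ge\sigma^2/2+\Lambda R^2/80-202R\sigma\ge\sigma^2/4.
\end{aligned} \tag{3.5}$$

*The induction step.* At $y$ we have $\bar S=1$. Let $q'=\nabla\ell_y$, and let $x'=y+s'$ be the next iterate. Then $q'_j=-\lambda_js'_j$ with $0\le\lambda_j\le1$. Thus $\|s'\|\ge\|q'\|\ge(\Lambda-2)\sigma$, and $R'=\|x'\|_\infty\ge\Lambda\sigma/2$. Hence $\delta R'\ge100\sigma$ and $R'/2\le\|s'\|\le2R'$. Together with (3.5), this gives (3.3) at $x'$, and
$$\bar S'\le\frac{\|q'\|+\sqrt{10}R'/40}{\|s'\|}\le2 .$$
Every plane before $\ell_y$ has slope at most $2R\le\delta R'$, so it satisfies (3.4) at $x'$. For $\ell_y$, we have $\ell_y(y)\le\delta R'^2$ and
$$\langle q',v-y\rangle=-\sum_j\lambda_js'_j(v_j-x'_j+s'_j)\le\tfrac14\|v-x'\|^2 .$$
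This closes the induction. Since $\|y\|\ge R/80$ and $R'\ge\Lambda R/52$, the iterates tend to infinity.

*The function.* By (3.5), there is an absolute $c\in(0,1)$ such that both gaps between two points $w,\tilde w$ are at least $c\Sigma$, where
$$\Sigma=\|w\|^2+\|\tilde w\|^2+\|\nabla\ell_w\|^2+\|\nabla\ell_{\tilde w}\|^2 .$$
Take $B=2/c$, and replace $\ell_w$ by the tangent plane of $B\ell_w-\frac12\|\cdot\|^2$ at $w$. The new gaps are at least Σ, and the new squared slopes are at most $(B^2+1)\Sigma$. Adding the two gaps between $w$ and the origin shows that the new slope at an iterate has norm at least $\|w\|\ge1/80$.

Lemma 3.1(b), with $\mathcal C=\mathbb R^2$ and $M=5(B^2+1)$, yields a function ψ that equals these planes on balls of a fixed positive radius. Convolve ψ with an even smooth probability density supported in a ball of half that radius, and add $\frac12\|\cdot\|^2$. The result has all the stated properties, with $\kappa_0=M+1$. □

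**Remark 3.3.** The Hessian is the identity near all iterates. The theorem therefore remains true if the rule also sees derivatives of every order at the iterates, and knows $x_*$ and $f_*$.

### 3.3. A multivariate convergence result with damping

The next rule uses Polyak's step [13] with a moving target value; see [6, 8] for such targets. A step longer than Polyak's must detect curvature, and this limits the step that (1.1) forces next. As in [10], our potential adds a squared step length to the squared error.

**Algorithm 3.4.** Put $\theta=\kappa^{-2/5}/2500$, $N=\lceil250000\kappa\rceil$, and $\rho=1-1/(12N)$. Iteration $k$ is as follows.

*Step 1.* Compute $\Delta_k=\rho^k\|g_0\|^2$, $\bar f_k=\min_{i\le k}f_i$, and $G_k=f_k-\bar f_k+\Delta_k$.

*Step 2.* Set
$$h_k=\begin{cases}\max\{\tfrac32G_k/\|g_k\|^2,\ 2\theta/S_k\}&\text{if }G_k\le\sqrt\theta\,\|g_k\|^2,\\ 2\theta&\text{otherwise.}\end{cases}$$

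*Step 3.* Use the asymptote parameter $\alpha_k=\gamma^{-1}(h_kS_k/\theta)$, so that $x_{k+1}=x_k-h_kg_k$.

**Theorem 3.5.** *Algorithm 3.4 is a uniform θ-rule. For every $d$, every $f\in\mathcal F_\kappa(\mathbb R^d)$, and all initial data,*
$$\|x_k-x_*\|^2\le30\rho^k\|g_0\|^2 .$$

The proof rests on a one-step estimate. Put
$$F_k=f_k-f_*,\qquad Q_k=(2\theta\|g_k\|/S_k)^2,\qquad\Omega_k=\tfrac32h_kG_k+Q_k .$$

**Lemma 3.6.** *If $F_k\le G_k$, then $200/N\le h_k\le1/25$, $\|s_k\|^2\le\Omega_k$, and $Q_{k+1}\le\Omega_k/18$.*

*Proof.* We have $h_k\le2\sqrt\theta\le1/25$. Since $\|g_k\|^2\le2\kappa F_k$, we also have $h_k\ge\min\{3/(4\kappa),2\theta\}\ge200/N$. Cocoercivity gives $\|g_{k+1}-g_k\|^2\le\kappa S_{k+1}\|s_k\|^2$, and hence
$$Q_{k+1}\le8\theta^2\Big(\frac{\|g_k\|^2}{S_{k+1}^2}+\frac{\kappa\|s_k\|^2}{S_{k+1}}\Big). \tag{3.6}$$

In the first case of Step 2, $\|s_k\|^2$ equals $\frac32h_kG_k$ or $Q_k$. By convexity,
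$$S_{k+1}\|s_k\|^2\ge f_{k+1}-f_k+h_k\|g_k\|^2\ge h_k\|g_k\|^2-G_k\ge\tfrac13h_k\|g_k\|^2 .$$
Thus $1/S_{k+1}\le3h_k$, and (3.6) gives
$$Q_{k+1}\le(72\theta^2+48\kappa\theta^{5/2})\|s_k\|^2\le\Omega_k/18.$$

In the second case, $\|g_k\|^2\le G_k/\sqrt\theta$, so $\|s_k\|^2\le2\sqrt\theta\,h_kG_k$. Using $S_{k+1}\ge1$ in (3.6), we obtain
$$Q_{k+1}\le(4\sqrt\theta+16\kappa\theta^{5/2})h_kG_k\le h_kG_k/12 .\qquad□$$

*Proof of Theorem 3.5.* Clearly $h_k>\theta/S_k$. Let $D_k=\|x_k-x_*\|^2$ and $V_k=D_k+2Q_k$. We show by induction that
$$\bar f_k-f_*\le\Delta_k,\qquad V_k\le30\Delta_k. \tag{3.7}$$
Both inequalities hold for $k=0$, where even $F_0\le\Delta_0/2$.

Assume (3.7) for all $k<n$. For these $k$ we have $F_k\le G_k$. Convexity and Lemma 3.6 then give
$$V_{k+1}\le D_k-2h_kF_k+\tfrac53h_kG_k+\tfrac{10}9Q_k .$$

*Case I:* $F_k\ge\frac{11}{12}G_k$. Since $G_k\ge\Delta_k$,
$$V_{k+1}\le V_k-\tfrac16h_kG_k\le V_k-\frac{100}{3N}\Delta_k\le30\Delta_{k+1}. \tag{3.8}$$

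*Case II:* $F_k<\frac{11}{12}G_k$. Since $G_k\le F_k+\Delta_k$, we get $G_k\le12\Delta_k$ and $D_k\le2F_k\le22\Delta_k$. Therefore
$$V_{k+1}\le\tfrac59V_k+\tfrac49D_k+\tfrac45\Delta_k\le28\Delta_k\le30\Delta_{k+1}.$$

This proves the second inequality of (3.7) at $n$. Suppose that the first fails there. Since $\rho^N\ge11/12$, we have $\bar f_k-f_*>\frac{11}{12}\Delta_k$ for $\max(0,n-N)\le k<n$. This is false for $k=0$, so $n>N$, and the last $N$ steps all fall under Case I. Summing (3.8) gives $V_n\le(\frac{360}{11}-\frac{100}3)\Delta_n<0$, a contradiction. □

## 4. A large-scale example: the exponent 2/5 is sharp

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $0<\theta\le1$, $\kappa\ge C\theta^{-5/2}$, and $d\ge C\theta^{-2}\log(2/\theta)$. For every uniform θ-rule there are $f\in\mathcal F_\kappa(\mathbb R^d)$, with $x_*=0$ and $f_*=0$, and initial data such that $\|x_k\|\to\infty$.*

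**Corollary 4.2.** *Let $\theta^*(\kappa,d)$ be the supremum of those θ for which a globally convergent uniform θ-rule exists. There is an absolute constant $C'$ such that, for $d\ge\kappa\ge1$,*
$$\kappa^{-2/5}/2500\le\theta^*(\kappa,d)\le C'\kappa^{-2/5}.$$

We first build the example in the sequence space $l^2$ and then transfer it to $\mathbb R^d$. Hard instances made of rays and orthogonal directions also appear in [9], for prescribed step schedules. Here the steps are adaptive and have no upper bound.

Fix a sufficiently large absolute constant $K$. Decreasing θ only enlarges the set of rules, so we may assume
$$m:=\theta^{-1/2}\ge K^6.$$
Put $\Lambda=K^{21}$ and $M=\Lambda^3m^5$. Constants in $O(\cdot)$ are independent of $K$ and $m$, while those in $O_K(\cdot)$ may depend on $K$.

### 4.1. The construction

Let $\mathcal C$ be the nonnegative cone of $l^2$, and let $P$ be the projection onto it. A *fresh* vector is a standard basis vector that has not yet been used.

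Each iterate receives a plane ℓ, and each plane has a *radius*. The answer at the iterate is the value and gradient of
$$\tfrac12\|w\|^2+\ell(w)+\tfrac M2\operatorname{dist}(w-\nabla\ell/M,\mathcal C)^2. \tag{4.1}$$
The origin carries the zero plane. The steps $h_0>0$ and $h_k>\theta/S_k$ are arbitrary and are revealed one at a time.

There are two kinds of phases. An expansion phase forces steps in fresh directions that outweigh the progress of the rule. A return phase brings the iterates back into $\mathcal C$ after a very long step. We start with a return phase at the first basis vector.

**Return phase.** The phase starts at an iterate $b-\zeta a$. Here $a,b\in\mathcal C$ have disjoint supports, $\|a\|=1$, and $0\le\zeta\le A:=\|b\|$. If the iterate lies in $\mathcal C$, take $a$ fresh. The plane of the phase has radius $A$ and is
$$\ell^*(w)=m\big[\langle b,w\rangle-\tfrac12A^2-m^2A\langle a,w\rangle\big].$$
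At $w=\sigma b+\eta a$, with $\frac12\le\sigma\le1$ and $\eta\le A$, the gradient of (4.1) is
$$(\sigma+m)b-\big[\max(m^3A,-M\eta)-\eta\big]a .$$
A step $h$ thus raises η by at least $hm^3A/2$ and lowers σ by at most $h(m+1)$. After any number of such steps,
$$0\le(1-\sigma)A\le3m^{-2}(\eta+A). \tag{4.2}$$

Put $\bar\eta=A/(100m^2)$. A new iterate receives $\ell^*$ as long as $\eta\le\max(\eta^-,0)+\bar\eta$, where $\eta^-$ belongs to its predecessor.

Between two such iterates with $\eta>0$ we have $S=1$. The following step then raises η by at least $mA/2$ and ends the phase. Consequently all iterates of the phase satisfy $\eta\le2\bar\eta$ and $\sigma\ge1-6/m^2$. Within the phase $S\le M+1$, so every step after the first raises η by at least $mA/(2M+2)$. The phase therefore contains $O_K(m^4)$ iterates.

Let $w=\sigma b+\eta a$ be the first iterate that fails the test.

- If $\sigma<0$, then (4.2) gives $\eta\ge(m^2/3-1)A$ and $|\sigma|A\le\eta$. Start a new return phase at $w$. Its radius is η.
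- If $\sigma\ge0$, start an expansion phase with
$$z_0=w,\qquad c=m^2A\big(\max(\eta^-,0)+\bar\eta/2\big)\le A^2/40 . \tag{4.3}$$
 By (4.2), $\|z_0\|\ge(1-6/m^2)A$.

**Expansion phase.** Choose a fresh $e$ and put $u_0=0$. The phase consists of rounds. Round $n$ starts at an iterate $z_n+u_ne$, where
$$z_n\in\mathcal C,\qquad z_n\perp e,\qquad r_n=\|z_n\|,\qquad0\le u_n\le K^{-4}r_n.$$
Its planes have radius $r_n$. We omit the index $n$ when no confusion can arise.

Put $q_n(w)=\langle z,w\rangle-\frac12r^2-c$. The first iterate of the round receives
$$\ell_n(w)=m\big[q_n(w)-K^2r(\langle e,w\rangle-u)\big].$$
For every iterate $w$ of the round and its plane ℓ we will have $w-\nabla\ell/M\in\mathcal C$, so the distance term in (4.1) contributes nothing. The next iterate lies on the ray
$$y(t)=(1-t)z+(u+\nu t)e,\qquad \nu=\frac{K^2mr-u}{m+1}\in\big[\tfrac12K^2r,\,K^2r\big].$$

If its parameter satisfies $t<1/(2m)$, it also receives $\ell_n$. Then $S=1$ and the gradient is $(m+1-t)(z-\nu e)$. The following step stays on the ray and increases $t$ by more than $1/m$.

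In either case we reach an iterate $y=y(t)$ with $t\ge1/(2m)$. Put $\tau=\min(t,K^{-5})$. Then $m\tau\ge\frac12$, and the predecessor of $y$ has parameter at most $\tau/3$.

If $t>1/K$, start a return phase at $y$. Its data satisfy $A\ge K^2tr/2\ge Kr/2$ and $\zeta\le tr\le A$.

If $t\le1/K$, choose a fresh $v_n$ and put
$$\beta=(K^5\tau)^2\le1,\qquad E=\tfrac13\beta mK^2r\nu\tau\ge m\tau^3r^2,\qquad W=\Lambda m^3\tau^{3/2}r .$$
The iterate $y$ receives
$$\ell_n'(w)=m\big[q_n(w)-(1-\beta)K^2r(\langle e,w\rangle-u)\big]-2E-W\langle v_n,w\rangle .$$
Direct substitution gives
$$(\ell_n'-\ell_n)(y(t'))=E\,(3t'/\tau-2),\qquad \ell_n'(y)=m\big[q_n(y)-K^2r\nu\tau\big]+E. \tag{4.4}$$
For the second identity, note that either $t=\tau$ or $\beta=1$.

The step $s$ leading to $y$ is orthogonal to $v_n$ and satisfies $\langle e,s\rangle\ge K^2r\tau/3$. Hence, at $y$,
$$S\le1+\frac{\beta mK^2r}{\langle e,s\rangle}\le1+3K^{10}m\tau\le5K^{10}m\tau .$$
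The next step $h>\theta/S$ leads to $(1-T)z+u^+e+\xi v_n$, where
$$T=t+h(m+1-t),\qquad u^+=(1-h)(u+\nu t)+h(1-\beta)mK^2r,$$
$$\xi=hW\ge\tfrac15K^{11}\sqrt\tau\,r .$$
We have $t\le K^4\tau\le5K^{-7}\sqrt\tau\,\xi/r$. From $m\tau\ge\frac12$ we also get $T-t\le2m\xi/W\le8\sqrt\tau\,\xi/(\Lambda r)$. Since $\sqrt\tau\le\min(1,\xi/r)$, it follows that
$$T\le6K^{-7}\min(\xi/r,\ \xi^2/r^2). \tag{4.5}$$

If $T>1$, start a return phase at the new iterate. Here $A\ge\xi\ge K^7Tr/6$. Since $h\le T/m$, we have $\zeta\le Tr+h(u+\nu t)\le2Tr\le A$.

If $T\le1$, start round $n+1$ with $z_{n+1}=(1-T)z+\xi v_n$ and $u_{n+1}=u^+$. By (4.5),
$$r_{n+1}^2\ge r^2+\xi^2/2\ge(1+1/m)r^2 . \tag{4.6}$$
Moreover, $u^+\ge0$ and $|u^+-u|\le K^2Tr$. Combining (4.5), (4.6), and the inequality $\sqrt{1+\lambda^2/2}-1\ge\frac15\min(\lambda,\lambda^2)$ for $\lambda\ge0$, we obtain
$$T_nr_n\le K^{-6}(r_{n+1}-r_n),\qquad|u_{n+1}-u_n|\le K^{-4}(r_{n+1}-r_n). \tag{4.7}$$
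In particular, the bound on $u_n$ is preserved. This completes the construction.

### 4.2. Consistency of the answers

**Lemma 4.3.** *For every admissible sequence of steps, the answers above come from a 1-strongly convex function on $l^2$ with $(M+1)$-Lipschitz gradient, minimizer $0$, and minimum $0$. There are $c_1>0$, depending only on $K$, and $N_0=O_K(m^4)$, both independent of the steps, such that*
$$\|x_k\|\ge c_1\,2^{(k-i)/N_0}\|x_i\|\qquad(i\le k). \tag{4.8}$$

*Proof.* We verify (3.1). Since $M=\Lambda^3m^5$, it suffices to show for each gap Γ that the two squared slopes involved are at most $4000\Lambda^2m^5\Gamma$.

Every plane of radius $R$ has slope at most $2\Lambda m^3R$. More precisely, $\|\nabla\ell_n\|^2\le2K^4m^2r_n^2$. When $\ell_n'$ is defined,
$$\|\nabla\ell_n\|^2,\ \|\nabla\ell_n'\|^2\le2W_n^2=2\Lambda^2m^6\tau_n^3r_n^2\le2\Lambda^2m^5E_n. \tag{4.9}$$
Let $w=y(t)$ be an iterate of round $n$, and put $\hat t=\min(t,K^{-5})$. By (4.4), the value of its own plane at $w$ is
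$$m\big[q_n(w)-K^2r_n\nu_n\hat t\,\big]\ \ge\ m\big[(\tfrac12-\tfrac2K)r_n^2-c\big], \tag{4.10}$$
with $E_n$ added if that plane is $\ell'_n$.

*Case I: the two planes of one round.* By (4.4), each gap is at least $E_n$. Now use (4.9).

*Case II: rounds $i<n$ of one expansion phase.* Put $\delta=r_n-r_i$ and $\Delta=r_n^2-r_i^2\ge r_n\delta$. By (4.7) and the recursion for $z_n$,
$$T_ir_i\le K^{-6}\delta,\qquad|u_n-u_i|\le K^{-4}\delta,\qquad\langle z_n,z_i\rangle\le r_i^2 .$$

Let $w$ belong to round $i$. Its own value is at least $\ell_i(w)$, and $q_i(w)-q_n(w)\ge\Delta/2$. Also $w\perp v_n$, and $\langle e,w\rangle$ is within $2K^{-4}\delta$ of both $u_i$ and $u_n$. Its gap over $\ell_n$ is therefore at least $m\Delta/4$, and its gap over $\ell_n'$ is at least $m\Delta/4+2E_n$.

Now let $w=y(t)$ belong to round $n$, so that $t\le1/K$. Then $q_n(w)-q_i(w)\ge(\frac12-t)\Delta$. Since $\langle v_i,w\rangle\ge0$, both planes of round $i$ are bounded at $w$ by
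$$m\big[q_i(w)-(1-\beta_i)K^2r_i\nu_n\hat t+K^{-2}\Delta\big].$$
We have $K^2\nu_n\hat t\le r_n/K$ and $\beta_ir_i\le K^5T_ir_i\le\delta$. By (4.10), both gaps are at least
$$m\big[(\tfrac12-t-K^{-2})\Delta-2r_n\delta/K\big]\ge m\Delta/4,$$
with $E_n$ added if $w$ carries $\ell_n'$.

These bounds suffice by the slope estimates above, because $\tau_i^3r_i^2\le T_ir_i^2\le\Delta$ and, by (4.6), $r_n^2\le(m+1)\Delta$.

*Case III: a return phase and round $n$ of the expansion phase that follows it.* Let $\bar w$ be the projection of an iterate of the return phase. By (4.2) and (4.3),
$$\|\bar w-b\|\le7A/m^2,\qquad m^2A\langle a,\bar w\rangle\le c-A^2/200 .$$
Both planes of round $n$ are at most $m[q_n(\bar w)+K^{-2}r_n^2]$ at $\bar w$. Completing squares, we find that the gap is at least
$$m\Big[\tfrac12\|\bar w-z_n\|^2+\frac{A^2}{200}-\tfrac12\|\bar w-b\|^2-K^{-2}r_n^2\Big]\ge\frac{mr_n^2}{1000}.$$
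Here we used $r_n^2\le2\|\bar w-z_n\|^2+3A^2$ and $A\le2r_n$.

In the other direction, the failed test gives $m^2A\langle a,z_0\rangle\ge c+A^2/200$. Hence
$$\ell^*(z_0)\le m\Big[\tfrac12r_0^2-\tfrac12\|z_0-b\|^2-c-\frac{A^2}{200}\Big]\le m\big[(\tfrac12-\tfrac1{400})r_0^2-c\big].$$
The last bound is positive, while $\ell^*(0)<0$. At an iterate $w$ of round $n$ we have $\ell^*(w)=\ell^*(\lambda z_0)$ for some $\lambda\in[0,1]$, so the same bound holds there. By (4.10), the gap is again at least $mr_n^2/1000$. All slopes involved are at most $2\Lambda m^3r_n$, so this suffices.

*Case IV: all remaining pairs, including those with the origin.* The later plane, of radius $R$, belongs to a return phase of radius $A\le2R$ or to the expansion phase following it. The earlier plane precedes that return phase.

Before a return phase of radius $A$, all radii and all norms of projected iterates are $O(A/K)$. This follows by induction from the three lower bounds for the new radius in Section 4.1 and from these observations:

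- Projected iterates of a return phase have norm at most twice its radius.
- By (4.7), iterates of a round $i$ followed by round $i+1$ have norm at most $3r_{i+1}$.
- Iterates of the last round have norm at most $3r$, except possibly the one carrying $\ell'_n$. That one has norm at most $2Kr$, and if it exists then $A\ge K^7r/6$.

A plane ℓ of radius $R'$ is at least $mR'^2/4$ at the projections of its own iterates. The positive part of its slope has norm $mR'$, so
$$\ell(v)\le-mR'^2/3+mR'\|v\|\qquad(v\in\mathcal C).$$
The earlier plane depends only on coordinates used before the return phase. In those coordinates, the projection of the later iterate has norm at most $2R$. Both gaps are therefore at least $mR^2(\frac14-O(1/K))$, which suffices.

Lemma 3.1(b) now applies, with $\varrho>0$, and $\frac12\|\cdot\|^2+\psi$ is the required function.

It remains to prove (4.8). An iterate whose plane has radius $R$ has norm between $R/2$ and $2KR$. Each round contains at most three iterates and multiplies the radius by at least $\sqrt{1+1/m}$. Each return phase contains $O_K(m^4)$ iterates. It either multiplies the radius by at least $m^2/4$, or multiplies it by at least $1-6/m^2$ and is followed by an expansion phase. An expansion phase that ends does so with a factor of at least $K/2$. These facts give (4.8). □

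### 4.3. Passage to finite dimension

*Proof of Theorem 4.1.* Double all the answers of Section 4.1. This doubles $S_k$ and halves the step sizes, so it does not change the admissible trajectories. By Lemma 4.3, the doubled answers $(f_k,g_k)$ come from a function $\frac12\|\cdot\|^2+\chi$. Here χ is 1-strongly convex, has $L$-Lipschitz gradient with $L=2M+1$, and has minimum $0$ at the origin.

By (4.8), there is $N=O_K(m^4\log m)$, independent of the steps, such that
$$\|x_i\|\le\|x_k\|/(4L)\qquad\text{whenever }k-i>N. \tag{4.11}$$

Let $d\ge N+2$. Run the given rule in $\mathbb R^d$ from a unit vector $\tilde x_0$ and $S_0=1$, and use its step sizes in the $l^2$ construction. At time $k$, return the value $f_k$ and a vector $\tilde g_k$ such that
$$(\tilde x_j,\tilde g_j,\dots,\tilde g_k)\quad\text{and}\quad(x_j,g_j,\dots,g_k),\qquad j=\max(0,k-N),$$
have the same Gram matrix. This is possible by induction, since each list has at most $N+2$ vectors and both iterations use the same step sizes.

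Attach to $\tilde x_k$ the plane with value $\chi(x_k)$ and slope $\tilde p_k=\tilde g_k-\tilde x_k$. Attach the zero plane to the origin. For indices at most $N$ apart, and for pairs containing the origin, gaps and distances between slopes are the same as in $l^2$. These pairs satisfy the hypothesis of Lemma 3.1(a) with constant $L$. By strong convexity and smoothness of χ, both gaps between $\tilde x_k$ and the origin are at least
$$\tfrac14\|x_k\|^2+\|\tilde p_k\|^2/(4L).$$

Now let $k-i>N$. Since $0\le\chi(x_i)\le\langle\tilde p_i,\tilde x_i\rangle$, replacing the origin by the point with index $i$ lowers either gap by at most $L\|x_i\|\|x_k\|$. By (4.11), this is at most $\frac14\|x_k\|^2$, and also $\|\tilde p_i\|\le\|\tilde p_k\|$. Both gaps are thus at least
$$\|\tilde p_k\|^2/(4L)\ge\|\tilde p_i-\tilde p_k\|^2/(16L).$$

Apply Lemma 3.1(a) with constant $8L$ and add $\frac12\|\cdot\|^2$. We obtain a function in $\mathcal F_{8L+1}(\mathbb R^d)$ on which the rule generates $(\tilde x_k)$, and $\|\tilde x_k\|=\|x_k\|\to\infty$. Finally, $8L+1=O_K(\theta^{-5/2})$ and $N+2=O_K(\theta^{-2}\log(2/\theta))$, where $K$ is absolute. □

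*Proof of Corollary 4.2.* The lower bound is Theorem 3.5. For the upper bound, put $\theta=(2C/\kappa)^{2/5}$. If $\theta\le1$, Theorem 4.1 applies for $d\ge\kappa$, because $\log(2/\theta)\le2\theta^{-1/2}$. Hence $\theta^*\le\theta$. If $\theta>1$, the function $\frac12\|x\|^2$ shows that $\theta^*\le2<2\theta$. □

## 5. Concluding remarks

For deterministic rules that evaluate the objective only at the iterates, the convergence theorem of [2] can be made global on $\mathcal F_\kappa$ in one variable. For large κ it cannot be made global in any higher dimension, whatever feasible asymptotes are used. Multiplying the spectral parameter by a constant times $\kappa^{2/5}$ and using Algorithm 3.4 restores global geometric convergence with explicit subproblems. For uniform rules and $d\ge\kappa$, no fixed factor of smaller order suffices.

The absolute constants are large, and we have not optimized them. We have not determined the critical order in a fixed dimension $d\ge2$, or for non-uniform rules. In those settings Theorems 3.2 and 3.5 place the critical damping factor between $\kappa^{-2/5}/2500$ and $1$ when $\kappa\ge\kappa_0$. Randomized rules and rules with additional trial evaluations are not covered by the lower bounds.

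## References

[1] D. Azagra, E. Le Gruyer, and C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. Funct. Anal., 274 (2018).

[2] M. Bachar, T. Estebenet, and A. Guessab, *A moving asymptotes algorithm using new local convex approximation methods with explicit solutions*, Electron. Trans. Numer. Anal., 43 (2014), pp. 21–44.

[3] J. Barzilai and J. M. Borwein, *Two-point step size gradient methods*, IMA J. Numer. Anal., 8 (1988), pp. 141–148.

[4] R. P. Brent, *Algorithms for Minimization without Derivatives*, Prentice-Hall, 1973.

[5] O. Burdakov, Y.-H. Dai, and N. Huang, *Stabilized Barzilai–Borwein method*, J. Comput. Math., 37 (2019); arXiv:1907.06409.

[6] J.-L. Goffin and K. C. Kiwiel, *Convergence of a simple subgradient level method*, Math. Program., 85 (1999), pp. 207–211.

[7] M. A. Gomes-Ruggiero, M. Sachine, and S. A. Santos, *A spectral updating for the method of moving asymptotes*, Optim. Methods Softw., 25 (2010), pp. 883–893.

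[8] E. Hazan and S. Kakade, *Revisiting the Polyak step size*, arXiv:1905.00313, 2019.

[9] J. Ma and Y. Chen, *A lower bound for stepsize-based acceleration of gradient descent*, arXiv:2608.10418, 2026.

[10] Y. Malitsky and K. Mishchenko, *Adaptive gradient descent without descent*, in Proc. ICML, 2020.

[11] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[12] H. Ou and A. Themelis, *Safeguarding adaptive methods: global convergence of Barzilai–Borwein and other stepsize choices*, arXiv:2404.09617, 2024.

[13] B. T. Polyak, *Minimization of unsmooth functionals*, USSR Comput. Math. Math. Phys., 9 (1969), pp. 14–29.

[14] M. Raydan, *The Barzilai and Borwein gradient method for the large scale unconstrained minimization problem*, SIAM J. Optim., 7 (1997), pp. 26–33.

[15] K. Svanberg, *The method of moving asymptotes—a new method for structural optimization*, Internat. J. Numer. Methods Engrg., 24 (1987), pp. 359–373.

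[16] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., 161 (2017), pp. 307–345.

[17] S. Yang and Y.-X. Yuan, *The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces*, arXiv:2608.07839, 2026.

[18] D. Zhou, S. Ma, and J. Yang, *AdaBB: Adaptive Barzilai–Borwein method for convex optimization*, arXiv:2401.08024, 2024.
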